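# Max-Min Multi-Objective Reinforcement Learning with Linear Function Approximation: Last-Iterate Hardness and a Parameter-Noise Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine whether max-min multi-objective reinforcement learning admits efficient last-iterate algorithms under linear Bellman completeness. The answer depends on how the policy is randomized. Log-linear (softmax) policies have no duality gap, and a near-optimal mixture of them is easy to learn. Nevertheless, finding a single near-optimal log-linear policy is PPAD-complete when the model is known, and takes exponentially many samples when it is not. These lower bounds hold for every algorithm, for every symmetric strictly convex regularizer in place of entropy, and for every approximation ratio above $1/A$, where $A$ is the number of actions. We then show that the obstruction disappears when the noise is moved from the actions to the parameter. Our algorithm returns one stationary $\epsilon$-optimal policy in polynomial time from $\tilde O(d^2/((1-\gamma)^4\epsilon^2))$ simulator calls, regardless of the numbers of states and objectives.

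## 1 Introduction

Reinforcement learning (RL) usually measures a policy by one expected return. When a controller serves several parties, such as the users of a network or the roads of an intersection, each party has its own return, and the problem becomes one of multi-objective RL (MORL). **Max-min MORL** seeks the policy whose smallest return is as large as possible.

This problem is a zero-sum game between a learner, who picks a policy, and an adversary, who weights the objectives. Classical methods solve the game on average: they return a lottery over the policies seen during training [3, 4]. Any one of those policies may neglect some objective entirely. One would rather have a **last-iterate** guarantee, under which the final policy is itself fair.

Building on Park et al. [2], Byeon et al. [1] obtained last-iterate convergence in a regularized version of this game. Their algorithm, ERAM, gives both players an entropy bonus. The theory is tabular, whereas the applications need function approximation, and they leave last-iterate convergence with linear function approximation open.

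In this paper, we answer that question under **linear Bellman completeness**, the standard condition for least-squares value iteration. Single-objective RL with a simulator is easy under this condition, so any difficulty comes from asking one policy to balance several objectives.

Our contributions are the following:

- We prove that max-min equals min-max over log-linear policies. A near-optimal log-linear policy therefore always exists.
- We prove that finding one is PPAD-complete with a known model and needs $2^{\Omega(K)}$ simulator calls otherwise, where $K$ is the number of objectives. Mixtures need only polynomially many calls. This is an exponential separation between last and average iterates that no choice of learning dynamics avoids.
- We propose an algorithm that keeps the adversary of ERAM and replaces the learner's entropy by Gaussian parameter noise. It finds a single policy in polynomial time, with an $\epsilon^{-2}$ sample complexity that does not depend on $K$.

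## 2 Background

**Multi-objective Markov decision process.** A multi-objective MDP (MOMDP) has a finite but arbitrarily large state space, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, a kernel $P$, an initial law $\mu$, a discount $\gamma$, and $K\ge2$ rewards $r_k(s,a)\in[0,1]$. Put $h=1/(1-\gamma)$ and
$$V_k^\pi=\mathbb E_{\mu,\pi}\sum_{t\ge0}\gamma^tr_k(s_t,a_t),\qquad \mathrm{OPT}=\max_\pi\min_kV_k^\pi ,$$
where the maximum is over all policies. A policy is $\epsilon$-optimal if $\min_kV_k^\pi\ge\mathrm{OPT}-\epsilon$.

Write $\mathbf V^\pi=(V_k^\pi)_k$. For $w$ in the probability simplex $\Delta^K$, let $r_w=\sum_kw_kr_k$ and $V_w^\pi=\langle w,\mathbf V^\pi\rangle$. The optimal value and action-value function for $r_w$ are $V_w^*$ and $Q_w^*$. Note that $V^*_w\ge \mathrm{OPT}$.

**Linear function approximation.** We are given features $\phi(s,a)$ that span $\mathbb R^d$. The following condition is in force throughout; see [5, 6].

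**Assumption 2.1 (linear Bellman completeness).** We have $r_k=\langle\phi,\rho_k\rangle$ for known vectors $\rho_k$. For every $\theta\in\mathbb R^d$ there is $\theta'\in\mathbb R^d$ with
$$\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}\langle\phi(s',a'),\theta\rangle=\langle\phi(s,a),\theta'\rangle\qquad\text{for all }(s,a).$$

We write $\rho_w=\sum_kw_k\rho_k$ and $\|\theta\|=\max_{s,a}|\langle\phi(s,a),\theta\rangle|$.

**Regularized policies and ERAM.** A *regularizer* is a continuous, strictly convex, permutation-invariant function $\Omega$ on the simplex of action distributions. It defines the *$\Omega$-linear policies*
$$\pi^\Omega_\theta(\cdot|s)=\arg\max_p\Big\{\sum_ap(a)\langle\phi(s,a),\theta\rangle-\Omega(p)\Big\},\qquad\theta\in\mathbb R^d .$$
Any temperature is absorbed into $\theta$. Negative entropy gives the log-linear policies, and the squared norm gives sparsemax policies.

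Let $H$ denote Shannon entropy. Given estimated values $v_t$, the adversary of ERAM minimizes $\langle v_t,w\rangle-\tau_wH(w)+\mathrm{KL}(w\|w_t)/\lambda$. The minimizer is
$$w_{t+1}=\operatorname{softmax}\Big(\beta\log w_t-\frac{1-\beta}{\tau_w}v_t\Big),\qquad\beta=\frac1{1+\lambda\tau_w}.\tag{1}$$

**Access to the model.** A *known model* is given as explicit tables of rational numbers. A *simulator* returns a draw from $\mu$, or from $P(\cdot|s,a)$ for any requested pair.

As is usual with a simulator [7], we are also given a *design*. This consists of $O(d^2)$ state-action pairs with features $\phi_i$ and probability weights $\nu_i>0$ such that, after a linear change of coordinates,
$$\sum_i\nu_i\phi_i\phi_i^\top=I,\qquad\|\phi(s,a)\|_2^2\le2d\quad\text{for all }(s,a).$$
A design exists by the Kiefer–Wolfowitz theorem. It depends only on the features and can be computed in polynomial time from an explicit feature table. In these coordinates, $\|\theta\|_2\le\|\theta\|\le\sqrt{2d}\,\|\theta\|_2$.

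## 3 The Proposed Method

### 3.1 Max-min versus min-max with linear features

The values are not concave in $\theta$, so the usual minimax theorem does not apply to $\Omega$-linear policies. Its conclusion still holds.

**Theorem 3.1.** For every regularizer $\Omega$,
$$\sup_\theta\min_kV_k^{\pi_\theta^\Omega}=\min_{w\in\Delta^K}\sup_\theta V_w^{\pi_\theta^\Omega}=\mathrm{OPT}.$$
With a known model, finding an $\epsilon$-optimal log-linear policy reduces in polynomial time to a problem in PPAD.

*Proof:* See Appendix A.

The policy class is thus expressive enough. However, the proof uses Brouwer's theorem where the tabular theory uses convex duality. Section 4 shows that the problem is as hard as finding Brouwer fixed points.

### 3.2 Action noise versus parameter noise

Suppose that at the next state, action 1 scores $cu$ more than every other action. Here $u$ is set by the parameter, and $c\ge0$ is a random *stake* that scales the features. Compare a stake that always equals 1 with a stake that equals $C$ with probability $1/C$ and is 0 otherwise.

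A greedy policy collects the same expected features in both cases, so Assumption 2.1 allows the environment to switch freely between them. A softmax policy behaves differently: it can be almost uniform at stake 1 and almost greedy at stake $C$. The environment can estimate the parameter from past actions and choose the stakes in response. This feedback loop is invisible to every $Q_w^*$, and we use it to encode a fixed-point problem.

Now consider the **Gaussian policy** $\pi^{\mathrm G}_\theta$. At every step it draws a fresh $\xi\sim\mathcal N(0,\sigma^2I)$ and plays the smallest maximizer of $\langle\phi(s,a),\theta+\xi\rangle$. This policy is stationary and is an average of greedy rules, so the switch does not affect it. Golowich and Moitra [6] used these policies for single-objective offline RL and proved that their action values are linear.

### 3.3 The GRAM algorithm: Gaussian-randomized agent for max-min MORL

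GRAM collects its data once. It draws $N_i=\lceil N\nu_i\rceil$ successors of the $i$-th design pair, and $N$ initial states. Let $\hat{\mathbb E}_i$ and $\hat{\mathbb E}_0$ be the corresponding sample averages, and define
$$U_\theta(s)=\mathbb E_\xi\max_a\langle\phi(s,a),\theta+\xi\rangle,\qquad \hat T(\theta)=\sum_i\nu_i\phi_i\,\hat{\mathbb E}_i[U_\theta],\qquad\hat U(\theta)=\hat{\mathbb E}_0[U_\theta].$$
The learner's response $\theta(w)$ and the critic $\hat V$ are given by
$$\theta(w)=\rho_w+\gamma\hat T(\theta(w)),\qquad \hat V_k(\theta)=\big\langle\nabla\hat U(\theta),(I-\gamma D\hat T(\theta))^{-1}\rho_k\big\rangle,$$
where $D\hat T$ is the Jacobian. Appendix C shows that both are well defined with high probability.

The key property is that $\hat V(\theta(w))$ is exactly the gradient of $\hat G(w)=\hat U(\theta(w))$. Least squares uses signed weights, so $\hat G$ need not be convex. A near-stationary point suffices, however, and the adversary reaches one by descent.

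For a target accuracy $\epsilon\in(0,1]$, set
$$\sigma=\frac{\epsilon}{8dh},\quad L=\frac{20h^3}{\sigma},\quad\lambda=\frac1{3L},\quad\tau_w=\frac{\epsilon}{8\log K},\quad\iota=\frac{(1-\beta)\epsilon}{32}.$$

**Algorithm 1 (GRAM).** Collect the data and let $w_0$ be uniform. For $t=0,1,\dots$:

1. *Learner.* Compute $\theta_t$ with $\|\theta_t-\theta(w_t)\|\le\iota\sigma/(20h^2)$, and $v_t$ with $\|v_t-\hat V(\theta_t)\|_\infty\le\iota/2$.
2. *Test.* If $\langle w_t,v_t\rangle-\min_kv_{t,k}\le\epsilon/2$, stop and return $\pi^{\mathrm G}_{\theta_t}$.
3. *Adversary.* Compute $w_{t+1}$ by (1).

## 4 Theoretical Analysis

**Hardness with a known model.** For the next two theorems, fix $A\ge2$, a regularizer $\Omega$, and $\eta\in(0,1/2)$. Call $\theta$ *acceptable* if
$$\min_kV_k^{\pi_\theta^\Omega}\ge(1/A+\eta)\,\mathrm{OPT}.$$
An acceptable parameter always exists by Theorem 3.1. The required ratio can be made an arbitrarily small constant by the choice of $A$ and $\eta$.

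**Theorem 4.1.** There is a constant $\gamma_0<1$ such that, for every fixed rational $\gamma\in[\gamma_0,1)$, finding an acceptable parameter in a known model satisfying Assumption 2.1 is PPAD-hard. For log-linear policies, it is PPAD-complete.

**Hardness with a simulator.** The second lower bound needs no complexity assumption.

**Theorem 4.2.** For all large $n$, there is a family of MOMDPs satisfying Assumption 2.1, with common known features and rewards, in which $d=3n$, $K=2n$ and $h=O(n^2\log n)$. Any randomized algorithm that finds an acceptable parameter with probability at least $1/2$ on every member makes $2^{\Omega(n)}$ simulator calls in the worst case. The same holds for finding a $1$-optimal $\Omega$-linear policy.

*Proofs:* See Appendix B.

These theorems restrict only the form of the output. They cover ERAM with a log-linear learner under any step sizes, regularization schedule, or rule for selecting an iterate.

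**Convergence with parameter noise.**

**Theorem 4.3.** Let $\epsilon\in(0,1]$ and $p\in(0,1)$. For a suitable $N$, GRAM makes
$$\tilde O\Big(\frac{d^2}{(1-\gamma)^4\epsilon^2}\Big)$$
simulator calls, where $\tilde O$ hides logarithms of $d,A,h,1/\epsilon,1/p$ only. Put $T_0=\lceil6400Lh/((1-\beta)^2\epsilon^2)\rceil$. With probability at least $1-p$:

1. GRAM stops within $T_0$ iterations and returns an $\epsilon$-optimal policy. It uses $\mathrm{poly}(d,A,K,h,1/\epsilon,\log(1/p))$ arithmetic operations.
2. If Step 1 is exact and the test is omitted, all but at most $T_0$ policies in the infinite sequence $(\pi^{\mathrm G}_{\theta_t})_t$ are $\epsilon$-optimal.

*Proof:* See Appendix C.

The same estimates show that mixtures are easy, and that the exponent in Theorem 4.2 is tight for log-linear policies up to a logarithmic factor.

**Corollary 4.4.** With probability at least $2/3$, an $\epsilon$-optimal mixture of log-linear policies can be learned with polynomial time and samples. A single $\epsilon$-optimal log-linear policy can be learned from $\tilde O(d^2h^4/\epsilon^2)+(4h\log(A)/\epsilon)^{O(K)}$ samples.

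*Proof:* See Appendix D.

| Output | Simulator calls | Time with a known model |
|---|---|---|
| Mixture of log-linear policies | polynomial | polynomial |
| One log-linear policy | exponential in $K$ | PPAD-complete |
| One Gaussian policy | $\tilde O(d^2h^4/\epsilon^2)$ | polynomial |

## 5 Related Works

**Max-min MORL and constrained RL.** Solving max-min RL by a mixture goes back at least to Syed and Schapire [4]. Park et al. [2] used entropy to make the optimal policy determinate, and Byeon et al. [1] introduced update (1) for this game.

For constrained MDPs, Ding et al. [8] and Mondal and Aggarwal [9] prove last-iterate bounds with function approximation; see also [10, 11]. The bounds in [8, 9] carry an error term measuring how well the values of the iterates can be fitted. Assumption 2.1 does not control that term, so there is no conflict with our lower bounds. When the term vanishes, [9] uses $\tilde O(\epsilon^{-4})$ samples, in a trajectory-based model.

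Liu, Yang and Vaswani [12] obtain $\tilde O(d^2h^4/\epsilon^2)$ simulator calls for linear MDPs with one constraint, using a mixture. Theorem 4.3 attains this rate with one stationary policy, any number of objectives, and a weaker assumption on the dynamics.

**Linear Bellman completeness.** The closest technical work is Golowich and Moitra [6]. They observed that softmax policies can have nonlinear values under Bellman completeness, and introduced Gaussian-perturbed linear policies as a remedy. Identity (4) in Appendix C is due to them. With one objective, a near-optimal softmax policy is still easy to find with a simulator, by rescaling a near-optimal greedy parameter. We show that with many objectives the nonlinearity defeats every algorithm. To our knowledge, Theorem 3.1, the lower bounds, and the use of the empirical potential $\hat G$ are new.

**Last iterates and hardness in games.** Earlier separations between last and average iterates concern particular classes of dynamics [13, 14]. Hardness results for min-max optimization concern local solutions of nonconvex-nonconcave problems [15, 16]. Our game is linear in the adversary's strategy, and its value is easy to compute.

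Optimizing a restricted stochastic controller is NP-hard in general [17]. Here the class is guaranteed to contain a near-optimal policy, and every weighted problem is easy. Our reductions start from Pure-Circuit [18] and from Babichenko's randomized version [19] of the fixed-point lower bound of Hirsch, Papadimitriou and Vavasis [20].

## 6 Conclusion

We have studied last-iterate guarantees for max-min MORL under linear Bellman completeness. Regularizing the action distribution gives a policy class that contains a fair policy, but finding that policy is intractable. Perturbing the parameter gives a class of the same dimension in which a fair policy can be learned efficiently.

## A Proof of Theorem 3.1

The vector $w=\operatorname{softmax}(-y/\tau_w)$ minimizes $\langle w,y\rangle-\tau_wH(w)$. Hence it satisfies
$$\langle w,y\rangle\le\min_ky_k+\tau_w\log K.\tag{2}$$

Value iteration from zero stays in the span of the features. Therefore $Q_w^*=\langle\phi,\theta_w^*\rangle$ for some $\theta_w^*$.

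Fix $\tau,\tau_w>0$. Put $\pi_w=\pi^\Omega_{\theta_w^*/\tau}$ and $B=\max\Omega-\min\Omega$. Comparing with a greedy action gives $\sum_a\pi_w(a|s)Q_w^*(s,a)\ge\max_aQ_w^*(s,a)-\tau B$ at every state. Summing along trajectories yields $V_w^{\pi_w}\ge V_w^*-h\tau B$.

We have $\|Q_w^*-Q_{w'}^*\|_\infty\le h\|w-w'\|_1$, and strict convexity makes the policy continuous in its scores. So
$$\Psi(w)=\operatorname{softmax}(-\mathbf V^{\pi_w}/\tau_w)$$
is a continuous map of $\Delta^K$ into itself. By (2), every $w$ satisfies
$$\min_kV_k^{\pi_w}\ge V_w^*-h\tau B-\tau_w\log K-h\|\Psi(w)-w\|_1.\tag{3}$$

Brouwer's theorem gives a $w$ with $\Psi(w)=w$. Letting $\tau,\tau_w\to0$, we obtain
$$\min_wV_w^*\le\sup_\theta\min_kV_k^{\pi_\theta^\Omega}\le\mathrm{OPT}\le\min_wV_w^*.$$
Since $\sup_\theta V_w^{\pi_\theta^\Omega}=V_w^*$ for every $w$, both equalities follow.

For log-linear policies, choose rational $\tau,\tau_w$ so that their terms in (3) are each at most $\epsilon/3$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and
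$$\|\mathbf V^\pi-\mathbf V^{\pi'}\|_\infty\le h^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$
So $\Psi$ is $4h^3/(\tau\tau_w)$-Lipschitz. It can be evaluated to any precision in polynomial time, using linear programming for $Q_w^*$.

For such maps, finding $w$ with $\|\Psi(w)-w\|_1\le\epsilon/(3h)$ is in PPAD, even when $\epsilon$ is given in binary [21]. A linear solve then recovers $\theta_w^*$, and (3) shows that $\pi_w$ is $\epsilon$-optimal. ∎

## B Proofs of Theorems 4.1 and 4.2

### B.1 Hard fixed-point problems

In this appendix, Lipschitz constants refer to the sup norm. An *$\epsilon_0$-fixed point* of $f:[0,1]^n\to[0,1]^n$ is an $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$.

We say that $f$ has *degree $D$* if there are sets $I_i\subseteq[n]$ with $i\in I_i$ and $|I_i|\le D$, such that $f_i$ depends only on the coordinates in $I_i$ and each coordinate lies in at most $D$ of the sets. Every map has degree $n$.

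**Fact B.1** ([19]). There are constants $\ell,\epsilon_0>0$ with the following property. Any randomized algorithm that finds an $\epsilon_0$-fixed point of every $\ell$-Lipschitz $f$ with probability at least $1/2$ needs $2^{\Omega(n)}$ evaluations of $f$.

**Fact B.2** ([18]). The following problem, Pure-Circuit, is PPAD-complete. Given a circuit in which every node is the output of exactly one gate, assign values in $\{0,1,\bot\}$ to the nodes so that:

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal the input.

**Lemma B.3.** Finding a $1/4$-fixed point of an explicitly given 4-Lipschitz map of degree 3 is PPAD-hard.

*Proof.* Take a Pure-Circuit instance. Copy nodes through trees of PURIFY gates so that each node is used as an input at most once. The trees preserve the values 0 and 1, so a solution of the new instance restricts to a solution of the old one.

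Let $[\cdot]$ denote clipping to $[0,1]$. For a NOR gate with inputs $u,v$, define its output coordinate of $f$ as $[2-3\max(x_u,x_v)]$. For a PURIFY gate with input $u$, define its two output coordinates as $[4x_u-1]$ and $[4x_u-2]$. This map is 4-Lipschitz and has degree 3.

Decode a $1/4$-fixed point by sending $[0,1/4]$ to 0, $[3/4,1]$ to 1, and the rest to $\bot$. A coordinate with $f_i(x)\in\{0,1\}$ is then decoded as $f_i(x)$. The NOR conditions and the copying condition follow by substitution. Finally, the first PURIFY output equals 1 when $x_u\ge1/2$, and the second equals 0 when $x_u\le1/2$. ∎

### B.2 Construction of the MOMDP

Let $F(u)$ be the probability that an $\Omega$-linear policy plays action 1 when that action's score exceeds the common score of all other actions by $u$. This function has four properties:

- It is continuous, by strict convexity.
- $F(0)=1/A$, by symmetry.
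- It is nondecreasing, as one sees by adding the optimality inequalities at two values of $u$.
- $F(u)\to1$ as $u\to\infty$, because $u(1-F(u))\le\max\Omega-\min\Omega$.

Let $f$ be $\ell$-Lipschitz of degree $D$, and let $\epsilon_0>0$. Decreasing $\eta$ if needed, assume it is rational. Put $\alpha=\eta/4$ and $\delta=\eta^2/32$. Choose a rational $u_0>0$ and an integer $b\ge2$ with
$$F(u_0)\le1/A+\delta,\qquad F(bu_0)\ge1-\delta .$$
Set
$$M=\Big\lceil\frac{\ell+1}{\epsilon_0}\Big\rceil,\qquad C=b^M,\qquad\kappa=\frac{\delta}{DMC},\qquad R=\Big\lceil32\log\frac{DM}{\delta}\Big\rceil,$$
and take any discount with $1-\gamma\le\delta\kappa/(DMR)$.

**States.** A state consists of a component $i\in[n]$, a record, and a task.

The *record* holds a list of at most $R$ bits for each $(j,m)\in I_i\times[M]$. It is *complete* when every list has $R$ bits. In that case, let $\hat z_j$ be the number of $m$ for which list $(j,m)$ contains at least $3R/4$ ones. A complete record *says up* if $f_i(\hat z/M)>\hat z_i/M$, and *says down* otherwise.

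A *task* has an index in $[n]$ and a stake. Given the record, it is drawn as follows.

- For each $(j,m)\in I_i\times[M]$, with probability $\kappa$ the task is the *probe* $(j,m)$. It has index $j$ and stake $b^m$.
- Otherwise it is a *work task* with index $i$. If the record is complete and says down, its stake is $C$ with probability $1/C$ and 0 otherwise. In every other case its stake is 1.

**Dynamics.** Initially the component is uniform, the record is empty, and a task is drawn. The component never changes. When action $a$ is played at a probe whose list is not full, the bit $\mathbf 1\{a=1\}$ is appended to that list. After every action, a new task is drawn given the updated record.

**Features and rewards.** Index a basis of $\mathbb R^{3n}$ by $e_i$, $e_{j,+}$ and $e_{j,-}$. At a state with component $i$, task index $j$ and stake $c$, let
$$\phi(s,1)=e_i+\frac cC\,e_{j,+},\qquad\phi(s,a)=e_i+\frac cC\,e_{j,-}\quad(a\ne1).$$
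The $2n$ rewards are $r_{j,+}=\alpha\langle\phi,e_{j,+}\rangle$ and $r_{j,-}=(1-\alpha)\langle\phi,e_{j,-}\rangle$. Put $\Lambda=h/(nC)$.

**Lemma B.4.** This MOMDP satisfies Assumption 2.1, and $\mathrm{OPT}\ge\alpha(1-\alpha)(1-\delta)\Lambda$.

*Proof.* Let $j'$ and $c'$ be the index and stake of the next task. A work stake has mean 1 for every record. Hence $\mathbb E[c'\mathbf 1\{j'=j\}\mid s,a]$ is a number $m_{ij}$ that depends on $(s,a)$ only through the component $i$. It follows that
$$\mathbb E\max_{a'}\langle\phi(s',a'),\theta\rangle=\theta_i+\frac1C\sum_jm_{ij}\max(\theta_{j,+},\theta_{j,-}).$$
This is a function of $i$ alone, so it is linear in $\phi(s,a)$.

Now play action 1 with probability $1-\alpha$ at every state. Work tasks have probability at least $1-\kappa DM\ge1-\delta$. They alone give every objective the stated value. ∎

### B.3 Acceptable parameters encode fixed points

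Given $\theta$, put
$$u_j=\frac{\theta_{j,+}-\theta_{j,-}}C,\qquad z_j=\#\{m\in[M]:b^{m-1}u_j\ge u_0\}.$$
At a task with index $j$ and stake $c$, the policy $\pi_\theta^\Omega$ plays action 1 with probability $F(cu_j)$.

**Lemma B.5.** If $\theta$ is acceptable, then $x=z/M$ is an $\epsilon_0$-fixed point of $f$.

*Proof.* Fix a component $i$.

*Step 1: the record estimates $z$.* Let $j\in I_i$. If $m>M-z_j$, then $b^mu_j\ge bu_0$, so $F(b^mu_j)\ge7/8$. If $m<M-z_j$, then $b^mu_j<u_0$, so $F(b^mu_j)\le5/8$. At most one level $m$ falls under neither case.

The final contents of list $(j,m)$ are $R$ independent Bernoulli variables with mean $F(b^mu_j)$. By Hoeffding's inequality and a union bound, with probability at least $1-DMe^{-R/32}\ge1-\delta$,
$$\hat z_j\in\{z_j,z_j+1\}\quad\text{for all }j\in I_i.$$
Call a complete record with this property *accurate*.

Each list fills in expected time $R/\kappa$, so the record is completed in expected time at most $DMR/\kappa$. Therefore
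$$(1-\gamma)\sum_t\gamma^t\Pr(\text{the record at time }t\text{ is incomplete or inaccurate})\le(1-\gamma)\frac{DMR}\kappa+\delta\le2\delta .$$

*Step 2: two small contributions.* Measure $V_{i,+}$ in units of $\alpha\Lambda$ and $V_{i,-}$ in units of $(1-\alpha)\Lambda$. Work tasks with index $i$ occur only in component $i$, and their stake has conditional mean 1. By Step 1, those drawn from an incomplete or inaccurate record contribute at most $2\delta$ to either value.

Probes with index $i$ occur in at most $D$ components. They contribute at most $D\kappa MC=\delta$.

*Step 3: a violated coordinate has a small value.* Suppose $f_i(x)-x_i>\epsilon_0$. Since $\epsilon_0\ge(\ell+1)/M$, every accurate record says up, and its work stake is 1. Also $x_i<1$, so $z_i<M$ and hence $u_i<u_0$. Thus
$$V_{i,+}\le\alpha\Lambda\,\big(F(u_i)+3\delta\big)\le\alpha\Lambda\,(1/A+4\delta).$$

Suppose instead that $f_i(x)-x_i<-\epsilon_0$. Every accurate record now says down. Also $x_i>0$, so $z_i\ge1$ and hence $Cu_i\ge bu_0$. Thus
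$$V_{i,-}\le(1-\alpha)\Lambda\,\big(1-F(Cu_i)+3\delta\big)\le4\delta(1-\alpha)\Lambda .$$

By Lemma B.4, the ratio of the smallest value to OPT in these two cases is at most
$$\frac{1/A+4\delta}{(1-\alpha)(1-\delta)}\le\Big(\frac1A+\frac\eta{16}\Big)(1+\eta)<\frac1A+\eta
\qquad\text{or}\qquad
\frac{4\delta}{\alpha(1-\delta)}=\frac{\eta}{2(1-\delta)}<\eta .$$
Either bound contradicts acceptability. ∎

### B.4 Completing the proofs

*Proof of Theorem 4.1.* Apply the construction to the maps of Lemma B.3, with $D=3$, $\ell=4$ and $\epsilon_0=1/4$. Then $M,C,\kappa,R$ are constants, and so is $\gamma_0=1-\delta\kappa/(DMR)$.

The MOMDP has $O(n)$ states and can be written down in polynomial time. The point $z/M$ is obtained from $\theta$ by rational comparisons. Lemmas B.3–B.5 give hardness.

For membership in PPAD, compute OPT by linear programming. If it is zero, every parameter is acceptable. Otherwise apply Theorem 3.1 with $\epsilon$ a small constant multiple of OPT. ∎

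*Proof of Theorem 4.2.* Apply the construction to the maps of Fact B.1, with $D=n$, $I_i=[n]$ and $1-\gamma=\delta\kappa/(DMR)$. Then $h=\Theta(n^2\log n)$.

The states, features and rewards do not depend on $f$. A simulator call can be answered with at most one evaluation of $f$, at the point $\hat z/M$ of the updated record. By Lemma B.5, an algorithm that finds an acceptable parameter gives a fixed-point algorithm with no more queries. Fact B.1 yields the bound.

Finally, Lemma B.4 gives $\mathrm{OPT}=\Omega(n\log n)$. For large $n$, the parameter of any $1$-optimal $\Omega$-linear policy is therefore acceptable. ∎

## C Proof of Theorem 4.3

Matrix norms below are induced by $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm. Note that $\|\rho_k\|\le1$ and $\|\phi(s,a)\|_*\le1$. Put
$$\zeta=\frac{\epsilon}{128h^2},\qquad\omega=\mathbb E\|\xi\|\le2\sigma d=\frac{\epsilon}{4h}.$$

### C.1 Uniform estimation

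Let $\phi_\theta(s)$ be the feature of the smallest greedy action for $\theta$ at $s$. Let $\mathbb E_i$ be expectation over the successor of the $i$-th design pair. Define
$$J(\theta)=\sum_i\nu_i\phi_i\,\mathbb E_i[\phi_\theta]^\top,\qquad \psi(\theta)=\mathbb E_\mu[\phi_\theta],$$
and let $\hat J,\hat\psi$ be their empirical versions.

Since $\sum_i\nu_i\phi_i\phi_i^\top=I$, the vector $\theta'$ in Assumption 2.1 equals $J(\theta)\theta$. Outside finitely many hyperplanes, $\phi_\theta$ is locally constant in $\theta$. Differentiating the assumption there gives, for almost every $\theta$,
$$\phi(s,a)^\top J(\theta)=\mathbb E_{s'\sim P(\cdot|s,a)}[\phi_\theta(s')]^\top\qquad\text{for all }(s,a).\tag{4}$$
In particular, $\|J(\theta)\|\le1$ almost everywhere.

**Lemma C.1.** For some $N=\tilde O(d^2/\zeta^2)$, with probability at least $1-p/2$,
$$\|\hat J(\theta)-J(\theta)\|\le\zeta\quad\text{and}\quad\|\hat\psi(\theta)-\psi(\theta)\|_*\le\zeta\qquad\text{for all }\theta .$$

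*Proof.* Fix $x,v$ with $\|x\|_2\le\sqrt{2d}$ and $\|v\|\le1$. Let $s_{il}$ be the sampled successors. Then
$$x^\top\hat J(\theta)v=\sum_{i,l}c_{il}\langle\phi_\theta(s_{il}),v\rangle,\qquad c_{il}=\frac{\nu_i\langle x,\phi_i\rangle}{N_i},\qquad\sum_{i,l}c_{il}^2\le\frac{2d}N .$$
Each factor $\langle\phi_\theta(s_{il}),v\rangle$ lies in $[-1,1]$.

Let $N'=\sum_iN_i$. The greedy actions on the sample are determined by the signs of at most $N'A^2$ linear forms in $\theta$. They therefore take at most $(2N'A^2+1)^d$ patterns. By symmetrization and Massart's finite-class bound, $Z=\sup_\theta|x^\top(\hat J(\theta)-J(\theta))v|$ has mean $O(d\sqrt{\log(N'A)/N})$. McDiarmid's inequality gives
$$\Pr(Z>\mathbb EZ+t)\le e^{-Nt^2/(4d)}.$$

The balls containing $x$ and $v$ have nets of relative radius $1/4$ with at most $9^d$ points each. The supremum of a bilinear form over the balls is at most twice its largest absolute value on the nets. A union bound therefore gives, with probability at least $1-p/4$,
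$$\sup_\theta\|\hat J(\theta)-J(\theta)\|=O\bigg(\sqrt{\frac{d^2\log(N'A)+d\log(4/p)}N}\bigg).$$
The bound for $\hat\psi$ follows in the same way, with coefficients $1/N$. ∎

The number of simulator calls is at most $2N+O(d^2)=\tilde O(d^2h^4/\epsilon^2)$. From now on, we work on the event of Lemma C.1.

### C.2 The learner and the critic

Write $\hat T(\theta)=\mathbb E[\hat J(\theta+\xi)(\theta+\xi)]$, and define $T$ likewise from $J$. By Assumption 2.1, $\langle\phi,T(\theta)\rangle=PU_\theta$.

The map $\theta\mapsto\hat J(\theta)\theta$ is Lipschitz, with derivative $\hat J(\theta)$ almost everywhere. The same reasoning applies to $J(\theta)\theta$ and $\langle\hat\psi(\theta),\theta\rangle$. Their Gaussian averages are therefore smooth, and
$$D\hat T(\theta)=\mathbb E\hat J(\theta+\xi),\qquad DT(\theta)=\mathbb EJ(\theta+\xi),\qquad\nabla\hat U(\theta)=\mathbb E\hat\psi(\theta+\xi).$$

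Hence $\|\gamma D\hat T\|\le\gamma+\zeta\le1-1/(2h)$. The equation for $\theta(w)$ is thus a contraction, and $\|(I-\gamma D\hat T)^{-1}\|\le2h$. Since $\|\hat T(0)\|\le2\omega\le1/2$, we obtain
$$\|\theta(w)\|\le3h,\qquad\|\theta(w)-\theta(w')\|\le2h\|w-w'\|_1.\tag{5}$$

**Lemma C.2.** The following hold for all $\theta\in\mathbb R^d$ and $w\in\Delta^K$.

(a) $\|\hat V(\theta)-\mathbf V^{\pi_\theta^{\mathrm G}}\|_\infty\le4h^2\zeta$.

(b) The policy $\pi=\pi^{\mathrm G}_{\theta(w)}$ satisfies $V_w^\pi\ge V_w^*-8h^2\zeta-h\omega$. The log-linear policy with parameter $\theta(w)/\tau$ satisfies the same bound with an extra loss of $h\tau\log A$.

(c) $\hat V$ is $(10h^2/\sigma)$-Lipschitz from $\|\cdot\|$ to $\ell_\infty$. Moreover, $\nabla\hat G(w)=\hat V(\theta(w))$, and this gradient is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$.

*Proof.* (a) Averaging (4) over $\xi$ shows that $\langle\phi,(I-\gamma DT(\theta))^{-1}\rho_k\rangle$ solves the Bellman equation of $\pi_\theta^{\mathrm G}$. Thus
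$$V_k^{\pi_\theta^{\mathrm G}}=\big\langle\mathbb E\psi(\theta+\xi),(I-\gamma DT(\theta))^{-1}\rho_k\big\rangle .$$
By the resolvent identity, the true and empirical inverses differ by at most $2h\cdot\zeta\cdot h$. Replacing $\psi$ by $\hat\psi$ costs at most $2h\zeta$ more.

(b) Let $\theta=\theta(w)$ and $q=\langle\phi,\theta\rangle$. We have $\|\hat T(\theta)-T(\theta)\|\le\zeta(\|\theta\|+\omega)\le4h\zeta$. Therefore
$$\|q-r_w-\gamma PU_\theta\|_\infty\le4h\zeta .$$
Jensen's inequality and the definition of $\pi$ give
$$\max_aq(s,a)\le U_\theta(s)\le\sum_a\pi(a|s)q(s,a)+\omega .$$

Telescoping the left inequality along an optimal policy gives $V_w^*\le\mathbb E_\mu U_\theta+4h^2\zeta$. Telescoping the right inequality along $\pi$ gives $V_w^\pi\ge\mathbb E_\mu U_\theta-4h^2\zeta-h\omega$. This proves the first claim.

For the log-linear policy, the right inequality holds with $\omega+\tau\log A$ in place of $\omega$, because $U_\theta(s)\le\max_aq(s,a)+\omega$.

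(c) By Pinsker's inequality, the densities of $\theta+\xi$ and $\theta'+\xi$ differ by at most $\|\theta-\theta'\|_2/\sigma\le\|\theta-\theta'\|/\sigma$ in $L^1$. We have $\|\hat J\|\le2$ almost everywhere and $\|\hat\psi\|_*\le1$. So $D\hat T$ is $(2/\sigma)$-Lipschitz, and $\nabla\hat U$ is $(1/\sigma)$-Lipschitz into the dual norm.

The resolvent identity then bounds the Lipschitz constant of $\hat V$ by $(2h+8h^2)/\sigma\le10h^2/\sigma$. Implicit differentiation gives $\partial\theta(w)/\partial w_k=(I-\gamma D\hat T(\theta(w)))^{-1}\rho_k$, which is the gradient formula. The last claim follows from (5). ∎

### C.3 Correctness of the test

Put $g_t=\nabla\hat G(w_t)$ and $\mathrm{gap}_t=\langle w_t,v_t\rangle-\min_kv_{t,k}$. Step 1 of the algorithm and Lemma C.2(c) give $\|v_t-g_t\|_\infty\le\iota$. Using part (a) twice and then part (b),
$$\begin{aligned}\min_kV_k^{\pi^{\mathrm G}_{\theta_t}}&\ge\langle w_t,g_t\rangle-\mathrm{gap}_t-2\iota-4h^2\zeta\\&\ge V_{w_t}^*-\mathrm{gap}_t-2\iota-16h^2\zeta-h\omega\\&\ge\mathrm{OPT}-\mathrm{gap}_t-\epsilon/2 .\end{aligned}$$
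Every iterate that passes the test is therefore $\epsilon$-optimal.

### C.4 Recursive bounds for the adversary

Let $\Gamma=\hat G-\tau_wH$ and $b_t=\|w_{t+1}-w_t\|_1$. By (5), $|\hat G|\le3h+\omega\le4h$. So $\Gamma$ varies by at most $9h$ over the simplex.

Compare $w_{t+1}$ with $w_t$ in the minimization that defines (1). Pinsker's inequality gives
$$\langle v_t,w_{t+1}-w_t\rangle-\tau_w\big(H(w_{t+1})-H(w_t)\big)\le-\frac{b_t^2}{2\lambda}=-\frac{3L}2b_t^2 .$$
Together with the $L$-smoothness of $\hat G$, this yields
$$\Gamma(w_{t+1})-\Gamma(w_t)\le\iota b_t-Lb_t^2\le\frac{\iota^2}{2L}-\frac L2b_t^2 .$$
Summing over the first $m$ iterations,
$$\sum_{t<m}(Lb_t)^2\le18Lh+m\iota^2.\tag{6}$$

Small steps alone do not control an objective whose weight is tiny, so we also track the logits. Update (1) has the form $w_t=\operatorname{softmax}(-y_t/\tau_w)$, where $y_0=0$ and $y_{t+1}=\beta y_t+(1-\beta)v_t$. The errors $e_t=\|y_t-g_t\|_\infty$ satisfy
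$$e_0\le2h,\qquad e_{t+1}\le\beta e_t+\iota+Lb_t .$$
Let $E_m=(\sum_{t<m}e_t^2)^{1/2}$. Minkowski's inequality, (6), and $L\ge160h$ give
$$(1-\beta)E_m\le2h+\sqrt{18Lh}+2\iota\sqrt m\le5\sqrt{Lh}+2\iota\sqrt m.\tag{7}$$

By (2), $\mathrm{gap}_t\le\tau_w\log K+2e_t+2\iota$. A failed test therefore implies $e_t>\epsilon/8$. If the first $m$ tests all fail, then (7) gives
$$\frac{\epsilon\sqrt m}8<\frac{5\sqrt{Lh}}{1-\beta}+\frac{\epsilon\sqrt m}{16},$$
and hence $m<T_0$.

If Step 1 is exact, (7) holds with $\iota=0$ for every $m$. Then $\sum_te_t^2\le25Lh/(1-\beta)^2$, so at most $T_0$ tests ever fail. This proves part 2.

It remains to bound the running time. Since $1-\beta\ge\tau_w/(6L)$, the number $T_0$ is polynomial. Step 1 needs $\tilde O(h)$ applications of the contraction, and linear solves whose inverse has norm at most $2h$. All Gaussian expectations are needed only to inverse-polynomial accuracy, and their integrands are bounded or Lipschitz in $\xi$. Polynomially many draws of $\xi$ achieve this with total failure probability $p/2$. These draws need no simulator calls. ∎

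## D Proof of Corollary 4.4

Collect the data of GRAM and put $\tau=\epsilon/(8h\log A)$. Let $\pi_w$ be the log-linear policy with parameter $\theta(w)/\tau$. By Lemma C.2(b), $V_w^{\pi_w}\ge\mathrm{OPT}-\epsilon/2$ for every $w$. Polynomially many truncated rollouts estimate the value vector of any given policy to within $\epsilon/8$.

For the mixture, run multiplicative weights [3] on the objectives for $O(h^2\log K/\epsilon^2)$ rounds. In round $t$, play $\pi_{w_t}$ and use its estimated values as losses. The average regret is at most $\epsilon/4$, and estimation costs another $\epsilon/4$. The uniform mixture of the policies played is therefore $\epsilon$-optimal.

For a single policy, (5) and the Lipschitz bounds of Appendix A show that $w\mapsto\mathbf V^{\pi_w}$ is $(4h^3/\tau)$-Lipschitz. The Brouwer argument of Appendix A gives a $w$ for which $\pi_w$ is $(5\epsilon/8)$-optimal.

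An $\ell_1$-net of $\Delta^K$ with radius $\epsilon\tau/(32h^3)$ has $(4h\log(A)/\epsilon)^{O(K)}$ points. One of them gives a $(3\epsilon/4)$-optimal policy. Evaluating all of them by rollouts and returning the best gives an $\epsilon$-optimal policy. ∎

## E Limitations

The lower bounds concern stationary $\Omega$-linear policies on the given features. The hard instances have simple good policies outside that class, so the bounds do not extend to arbitrary neural policies or time-dependent parameters. The constant $\gamma_0$ is close to 1, and we do not know whether hardness holds for every discount.

The upper bound assumes exact Bellman completeness, known reward parameters, and a design. GRAM has an inner loop, and its iteration bound is a large polynomial that we have not optimized.
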